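# On the Rate of Some Double Rank Methods with an Arbitrary Recalculation Sequence

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Near a minimum of a function $f$ of $N$ variables, an update method takes the form

$$x_{n+1}=x_n-G_n^{-1}g_n,\qquad g_n=\nabla f(x_n), \tag{1}$$

and a new Hessian approximation is made to satisfy the secant equation

$$G_{n+1}\delta_n=\gamma_n,\qquad \delta_n=x_{n+1}-x_n,\quad \gamma_n=g_{n+1}-g_n. \tag{2}$$

One need not form a new approximation at every step. Dennis (1971) lets a "recalculation sequence" decide when to do so, and shows that the methods of Broyden and Powell converge whichever sequence is used. We ask how the speed of convergence depends on the sequence.

We answer this for Broyden's (1967) double rank class with a bounded parameter, which contains the two middle rows of Dennis's Table I. The Hessian is assumed Lipschitz, and positive definite at the minimum, and the starting point and matrix are assumed good. Cut the first $n$ steps after each update that follows an omitted one, and let $P(n)$ be the product of the lengths of the pieces, each increased by one. Then the number of correct digits is at least $P(n)^{1/(7N+23)}$. For $N\ge2$ and every sequence there is a function on which it is $O(P(n)^2)$.

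The rate is thus governed by the alternation between updating and not updating. Interchanging the performed and the omitted updates changes $\log P(n)$ by at most a factor of two. Updating only when $n$ is a power of two gives $n^{(1+o(1))(\log_2 n)/(2N)}$ digits in the worst case, while updating at every step can give as few as $O(n^2)$. We also show that the guarantee fails, for $N\ge4$, for Powell's update and for the dual of it which Dennis proposed.

The closest earlier result is that of Powell (1972), who obtained termination on quadratics with unit steps by omitting alternate updates. (See Ansari-Önnestam and Forsgren 2024, and for exact line searches Kolda, O'Leary and Nazareth 1998.) We know of no published rate for these formulae that covers general functions and arbitrary sequences. With an update at every step, convergence is superlinear (Broyden, Dennis and Moré 1973), and the published guarantees are of order $n\log n$ digits (Rodomanov and Nesterov 2021, Jin and Mokhtari 2023). Exponentially many digits are known to follow from exact line searches (Burmeister 1973), or from exact eigenvectors computed from the Hessian (Kumada, Marumo and Takeda 2026). The methods here use one gradient per step and nothing else.

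## 2. A general theorem

In this section we fix the notation and state the main result. The norm is $\ell_2$, and $\|\cdot\|_F$ is the Frobenius norm. Put $H=G^{-1}$, $\mu=\gamma-G\delta$ and $\eta=H\mu$. For a vector $d$ and $c=Gd$, the dual formulae of Dennis are

$$G^*=G+\frac{\mu c^T+c\mu^T}{c^T\delta}-\frac{\delta^T\mu\,cc^T}{(c^T\delta)^2},\qquad
H^*=H-\frac{\eta d^T+d\eta^T}{d^T\gamma}+\frac{\gamma^T\eta\,dd^T}{(d^T\gamma)^2}. \tag{3}$$

The Woodbury formula relates them by

$$(H^*)^{-1}=G^*+\frac{c^THc}{(c^T\delta)^2+(\delta^T\mu)(c^THc)}\,\tilde\mu\tilde\mu^T,\qquad \tilde\mu=\mu-\frac{\delta^T\mu}{c^T\delta}\,c. \tag{4}$$

Broyden's class replaces $G$ by

$$G-\frac{G\delta\delta^TG}{\delta^TG\delta}+\frac{\gamma\gamma^T}{\gamma^T\delta}+\phi\,(\delta^TG\delta)\,vv^T,\qquad v=\frac{\gamma}{\gamma^T\delta}-\frac{G\delta}{\delta^TG\delta}. \tag{5}$$

With $\xi=\delta^TG\delta/\gamma^T\delta$ and $\zeta=\gamma^TH\gamma/\gamma^T\delta$, four of the formulae (3) have the following parameters.

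| $d$ | $\phi$ for $G^*$ | $\phi$ for $(H^*)^{-1}$ |
|---|---|---|
| $H\gamma$ | $1$ (Davidon-Fletcher-Powell) | $(1+\zeta)/(1+\zeta-\xi\zeta)$ (Greenstadt) |
| $\delta$ | $-1/\xi$ | $0$ (BFGS) |

Fix $\bar\phi\ge3$. We allow any rule that chooses $\phi_n$, with $|\phi_n|\le\bar\phi$, from the points and gradients computed so far. Since $\xi$ and $\zeta$ stay near 1 in all the runs below, the four tabulated formulae are included.

**2.1 Definition.** As in Dennis (1971), a *recalculation sequence* has $\alpha_0=0$ and $\alpha_n\in\{\alpha_{n-1},n\}$. Step $n$ leads from $x_n$ to $x_{n+1}$ by (1). If $\alpha_{n+1}=n+1$, the step is an *update*, and $G_{n+1}$ is given by (5) with the pair in (2). Otherwise the step is *frozen*, and $G_{n+1}=G_n$. An update is *delayed* if the step before it is frozen.

One could instead update with the chord from the previous recalculation point. That version is treated in Theorem 4.3.

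**2.2 Definition.** Cut the steps after each delayed update, and call the pieces *cycles*. A complete cycle consists of zero or more updates, then one or more frozen steps, then one update. Its length $\ell_j$ is therefore at least 2. We write $P(n)$ for the product of $1+\ell$ over the lengths $\ell$ of the pieces into which steps $0,\dots,n-1$ are cut, an unfinished piece included.

We measure correct digits by $D_n=\log(1/\|x_n-x^*\|)$, with $D_n=\infty$ once the solution has been reached.

**2.3 Theorem.**

(a) *Let $f''$ be Lipschitz near a stationary point $x^*$, and let $A=f''(x^*)$ be positive definite. There is a neighborhood of $(x^*,A)$, independent of the recalculation sequence and of the $\phi_n$, such that from every $(x_0,G_0)$ in it with $G_0$ symmetric the iteration is well defined, converges to $x^*$, and satisfies*

$$D_n\ge P(n)^{1/(7N+23)}\quad\text{for all } n.$$

(b) *Let $N\ge2$. Given a recalculation sequence, a rule for $\phi_n$ and $\varepsilon>0$, there are a function $f\in C^3$, with $\|f''-I\|\le\varepsilon$ and $\|f'''\|\le\varepsilon$ everywhere, and a point $x_0$ within $\varepsilon$ of its minimizer, such that the iteration from $G_0=I$ satisfies*

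$$D_n\le C\,P(n)^2\quad\text{for all } n,$$

*with $C$ independent of $n$.*

The size of the neighborhood in (a) depends only on $N$, $\bar\phi$, bounds for $A$ and $A^{-1}$, and the Lipschitz constant and the radius on which it holds. For small $\varepsilon$ the runs in (b) are therefore among those in (a). Hence in the worst case $\log D_n$ is of the order of $\log P(n)$.

**2.4 Corollary.** *For $N\ge2$, the R-order $\liminf D_n^{1/n}$ exceeds one in every run covered by 2.3(a) if and only if the delayed updates have positive lower density.*

*Proof:* If there are $J$ delayed updates among the first $n$ steps, then $3^J\le P(n)\le(1+n/(J+1))^{J+1}$. So $\liminf n^{-1}\log P(n)>0$ exactly when $\liminf J/n>0$. ∎

**2.5 Corollary.** *If $P'$ belongs to the sequence obtained by interchanging updates and frozen steps, then $P^{1/2}\le P'\le P^2$. The bounds of 2.3 for the two sequences therefore differ only in the exponents.*

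*Proof:* The two sets of cuts interlace, so each piece of either partition meets at most two pieces of the other. Now use $1+\ell+\ell'\le(1+\ell)(1+\ell')$. ∎

## 3. The guaranteed rate

In this section we prove 2.3(a). Formulae (1) and (5) are invariant under affine changes of variables, so we take $x^*=0$ and $A=I$. Put

$$E_n=G_n-I,\quad \epsilon_n=\|g_n\|,\quad \rho_n=\epsilon_{n+1}/\epsilon_n,\quad u_n=\delta_n/\|\delta_n\|,$$

$$Q_n=I-u_nu_n^T,\quad w_n=Q_nE_nu_n,\quad r_n=\|E_nu_n\|.$$

We consider only steps taken before a gradient vanishes. The constants in $O(\cdot)$ depend only on $N$, $\bar\phi$ and the Lipschitz constant. The number $\beta>0$ will be taken small in terms of these constants.

The first lemma is the usual bounded deterioration argument.

**3.1 Lemma.** *If $\|x_0\|$ and $\|E_0\|$ are small enough, the iteration is well defined and converges. The numbers $\epsilon_0$, $\|E_n\|$ and $\rho_n$ are at most $\beta$, and*

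$$g_{n+1}=-E_n\delta_n+O(\epsilon_n^2)=(I-H_n)g_n+O(\epsilon_n^2). \tag{6}$$

*At an update,*

$$E_{n+1}=Q_nE_nQ_n+\psi_nw_nw_n^T+O(\epsilon_n),\qquad \psi_n=O(1). \tag{7}$$

*The sum of $r_n^2$ over all updates is at most 1.*

*Proof:* While $x_n$ and $E_n$ are small, $\|x_n\|$ and $\|\delta_n\|$ are comparable to $\epsilon_n$. Thus $\gamma_n=\delta_n+O(\epsilon_n^2)$, which gives (6). Replacing $\gamma_n$ by $\delta_n$ changes (5) by $O(\epsilon_n)$, and the result is (7) with $\psi_n=(\phi_n-1)/u_n^TG_nu_n$. For small $\|E\|$,

$$\|QEQ+\psi ww^T\|_F^2\le\|E\|_F^2-r^2+2|\psi|\,\|E\|\,r^2+\psi^2r^4\le\|E\|_F^2-r^2/2. \tag{8}$$

Hence $\|E_{n+1}\|_F\le\|E_n\|_F+O(\epsilon_n)$, while $\rho_n\le2\|E_n\|+O(\epsilon_n)$. By induction the $\epsilon_n$ decrease geometrically and the $E_n$ stay as small as we please. Summing (8) over the updates gives the last assertion. ∎

For $0<t<1$ define

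$$\theta_n=t\,\|(t^2I+E_n^2)^{-1/2}u_n\|\in(0,1].$$

Roughly, this is the length of the part of $u_n$ on which $E_n$ is smaller than $t$. We control it by a determinant, a device used with a different determinant by Byrd and Nocedal (1989).

**3.2 Lemma.** *The product of $\theta_n$ over any finite set of updates with $\epsilon_n\le t$ is at least $t^N/C$, where $C=O(1)$.*

*Proof:* Let $V(X)=\prod_i(1+\sigma_i^2/t^2)^{1/2}$, where the $\sigma_i$ are the singular values of $X$. Since $EQE=E^2-Euu^TE$,

$$\frac{V(QE)^2}{V(E)^2}=1-u^TE(t^2I+E^2)^{-1}Eu=\theta^2.$$

Next, $QEQ+\psi ww^T=QEZ$ with $Z=Q+\psi uw^T$, and $\|Z\|^2\le1+\psi^2r^2$. So multiplication by $Z$ raises $\log V$ by at most $O(r^2)$. A perturbation of norm $O(\epsilon)$ changes $\log V$ by $O(\epsilon/t)$. At an update, therefore,

$$\log V(E_{n+1})\le\log V(E_n)+\log\theta_n+O(r_n^2+\epsilon_n/t).$$

A frozen step leaves $V$ unchanged. Sum from the first index with $\epsilon_n\le t$. By 3.1 the error terms add up to $O(1)$, and $1\le V(E_n)\le(2/t)^N$. ∎

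The next lemma says that a slow step is followed by another one unless some $\theta_n$ is small, and that a delayed update after a slow step makes $\theta_n$ small. The second statement is a quantitative form of the fact behind Powell's (1972) theorem.

**3.3 Lemma.** *If step $n$ is frozen, then*

$$\rho_{n+1}\ge\rho_n-O(\epsilon_n/\rho_n),\qquad \theta_{n+1}=O\big((t+\epsilon_n)/\rho_n\big). \tag{9}$$

*If step $n$ is an update, with $t\le\beta\theta_n^2\rho_n$ and $\epsilon_n\le\beta\theta_n^3\rho_n^2$, then*

$$\rho_{n+1}\ge\theta_n^4\rho_n. \tag{10}$$

*Proof:* Let $S=t(t^2I+E_n^2)^{-1/2}$, so that $\|S\|\le1$ and $\|SE_n\|\le t$.

Suppose that step $n$ is frozen. The same symmetric matrix $I-H_n$ acts in (6) at steps $n$ and $n+1$, so

$$\epsilon_n\epsilon_{n+2}\ge g_n^Tg_{n+2}=\epsilon_{n+1}^2+O(\epsilon_n^3).$$

This is the first part of (9). Also $\delta_{n+1}=E_nH_n\delta_n+O(\epsilon_n^2)$, so $\|S\delta_{n+1}\|=O(t\epsilon_n+\epsilon_n^2)$. Division by $\|\delta_{n+1}\|\ge\rho_n\epsilon_n/2$ gives the second part.

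Now let step $n$ be an update, and drop its index. By (6) and the hypothesis on $\epsilon$, we have $r=(1+O(\beta))\rho$. Put $z=u-S^2u/\theta^2$. Since $\|Su\|=\theta$,

$$z^Tu=0,\qquad \|z\|^2\le(1-\theta^2)/\theta^2,\qquad \|Ez-Eu\|\le t/\theta.$$

From $w^Tz=u^TEz$ we get $|u^TEu|\le\|w\|\,\|z\|+t/\theta$. Since $r^2=(u^TEu)^2+\|w\|^2$, it follows that $r\le(\|w\|+t)/\theta$. The hypothesis on $t$ now gives

$$\|w\|\ge(1-O(\beta))\,\theta\rho,\qquad t/\theta=O(\beta\|w\|),\qquad w^Tz=O(\beta).$$

Let $\tilde E=QEQ+\psi ww^T$. Then

$$\tilde Ez=QEz+\psi(w^Tz)w=w+O(\beta\|w\|),$$

and so $\|z\|\,\|\tilde Ew\|\ge w^T\tilde Ez\ge(1-O(\beta))\|w\|^2$. In particular $\theta<1$. Since $\theta\sqrt{1-\theta^2}\le1/2$,

$$\|\tilde Ew\|\ge(1-O(\beta))\frac{\theta^3\rho^2}{\sqrt{1-\theta^2}},\qquad \frac{\theta^3}{\sqrt{1-\theta^2}}\ge2\theta^4.$$

Finally $\tilde EEu=\tilde Ew$, so (6) and (7) give $g_{n+2}=-\|\delta\|\,H_{n+1}\tilde Ew+O(\epsilon^2)$. By the hypothesis on $\epsilon$, the last term affects only the factor $1-O(\beta)$. Therefore $\rho\rho_{n+1}\ge2(1-O(\beta))\theta^4\rho^2$, which implies (10). ∎

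**3.4 Definition.** A step $n$ is *$(s,q)$-slow* if $\rho_n\ge s$ and $\epsilon_n\le s^q$. A complete cycle is $(s,q)$-slow if one of its steps other than the last is.

**3.5 Lemma.** *For each $s>0$, at most $7N$ cycles are $(s,11)$-slow. If every update is delayed, at most $N$ cycles are $(s,N+2)$-slow.*

*Proof:* There are no slow steps unless $s\le\beta$, so $s$ is small.

For the first assertion take $t=s^7$. Let $n$ be a slow step of a cycle whose last step is $l>n$. We claim that the product of $\theta_i$ over the updates with $n\le i\le l$ is at most $s$. Suppose that it exceeds $s$.

Along the updates, if any, which precede the frozen steps of the cycle, we show by induction that

$$\rho_i\ge s\,(\theta_n\cdots\theta_{i-1})^4.$$

Indeed this inequality gives $\theta_i^2\rho_i\ge s^5$ and $\theta_i^3\rho_i^2\ge s^{10}$. As $\epsilon_i\le s^{11}$, (10) applies and carries it to $i+1$. Thus $\rho_i\ge s^5$ at the first frozen step $i\ge n$.

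As long as $\rho_i\ge s^5/2$, the losses in (9) along the frozen steps add up to $O(s^6)$. Hence $\rho_{l-1}\ge s^5/2$. Then (9) gives $\theta_l=O(s^2)<s$, a contradiction, and the claim is proved.

If $L$ cycles are slow, 3.2 gives $s^L\ge s^{7N}/C$. So $L\le7N$.

For the second assertion take $t=s^{N+2}$. All steps of a cycle but the last are now frozen, so (9) gives $\rho_{l-1}\ge s/2$ and $\theta_l=O(s^{N+1})$. If $N+1$ cycles were slow, 3.2 would give $s^{N(N+2)}=O(s^{(N+1)^2})$. This is false for small $s$. ∎

*Proof of Theorem 2.3(a):* Put $a_i=\log(1/\epsilon_i)$ and $B=\log(1/\beta)$. Then $a_0\ge B$ and $a_{i+1}-a_i\ge B$. Fix $n$. For each cycle $j$ completed within the first $n$ steps, let $\kappa_j$ be the largest value of $a_i/(a_{i+1}-a_i)$ over its first $\ell_j-1$ steps.

Step $i$ is $(e^{-T},q)$-slow whenever $a_{i+1}-a_i\le T\le a_i/q$. So cycle $j$ is slow for an interval of values of $T$, contained in $[B,a_n]$, on which $dT/T$ has integral $\log_+(\kappa_j/q)$. By 3.5 with $q=11$, no $T$ lies in more than $L=7N$ of these intervals. Therefore

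$$\sum_j\log_+(\kappa_j/q)\le L\log(a_n/B). \tag{11}$$

On the other hand, $a_{i+1}/a_i\ge1+1/\kappa_j$ at each of the $\ell_j-1$ steps, so

$$\sum_j(\ell_j-1)\log(1+1/\kappa_j)\le\log(a_n/B). \tag{12}$$

For $\ell\ge2$ and $\kappa>0$, Bernoulli's inequality gives

$$\max(1,\kappa/11)\,(1+1/\kappa)^{22(\ell-1)}\ge\max(1,\kappa/11)\,(1+11\ell/\kappa)\ge1+\ell.$$

Adding 22 times (12) to (11), we obtain $\sum_j\log(1+\ell_j)\le(7N+22)\log(a_n/B)$. An unfinished piece of length $\ell$ has $1+\ell\le1+n\le a_n/B$. Hence

$$a_n\ge B\,P(n)^{1/(7N+23)}.$$

In the original variables $D_n$ differs from $a_n$ by a bounded amount, and $B$ is as large as we please. ∎

## 4. Functions on which convergence is slow

We now prove 2.3(b). The function is assembled from quadratics by the following lemma. We keep the notation $\epsilon_n=\|g_n\|$ and $a_n=\log(1/\epsilon_n)$.

**4.1 Lemma.** *Let sequences satisfy (1), with $\|G_n-I\|\le1/10$, $0<\epsilon_{n+1}\le\epsilon_n/100$ and $\epsilon_0$ small. Suppose that $g_n=\nabla f_n(x_n)$ for quadratics $f_n$ such that $\|f_0''-I\|\le\epsilon_0$ and, for $n\ge1$,*

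$$\|\nabla(f_n-f_{n-1})(x_n)\|\le\epsilon_{n-1}^4,\qquad \|f_n''-f_{n-1}''\|\le\epsilon_{n-1}^2.$$

*Then there is $f\in C^3$ with $\nabla f(x_n)=g_n$ for all $n$, and with $f''-I$ and $f'''$ uniformly $O(\epsilon_0)$. The $x_n$ converge to its minimizer, and $D_n=a_n+O(1)$.*

*Proof:* Adjust constants so that $f_n(x_n)=f_{n-1}(x_n)$. Let $\chi$ be smooth, equal to 1 on the unit ball and to 0 outside the ball of radius 2. With $R_n=\epsilon_{n-1}/10$, put

$$f(x)=f_0(x)+\sum_{n\ge1}\chi\Big(\frac{x-x_n}{R_n}\Big)\,(f_n-f_{n-1})(x).$$

The $n$th term and its first three derivatives are $O(\epsilon_{n-1})$, so the series converges in $C^3$. For $m\ge n$ we have $\|x_m-x_n\|\le2\epsilon_n<R_n$. For $m<n$ we have $\|x_m-x_n\|\ge0.9\epsilon_m-2\epsilon_{m+1}>2R_n$. Thus the gradient at $x_m$ telescopes to $\nabla f_m(x_m)$. The remaining assertions follow from uniform convexity. ∎

On a quadratic with Hessian $I$, (6) and (7) hold without error terms. The next computation is of the kind made by Powell (1986).

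**4.2 Lemma.** *Let $f=\frac12\|x\|^2$ in the plane. Let $E=\lambda bb^T$ with $\|b\|=1$, and let $\omega$ be the angle between the lines spanned by $\delta$ and $b$. Suppose that initially $g\ne0$, $\lambda=\lambda_0>0$ is small, and $|\log\tan\omega|\le1/4$. After $i$ consecutive updates $E$ has the same form, with*

$$\pi/6\le\omega\le\pi/3,\qquad 5^{-i}\lambda_0\le\lambda\le(4/5)^i\lambda_0.$$

*Frozen steps then leave $\lambda$ unchanged and make $\omega=0$. The next update makes $E=0$. At each of these steps $\lambda/2.5\le\rho\le\lambda$.*

*Proof:* The new gradient is $-\lambda(b^T\delta)b$, so $\rho=\lambda\cos\omega\,\|\delta\|/\|g\|$. After an update the new vector $b'$ is orthogonal to $\delta$, and the next step is parallel to $(I+\lambda'b'b'^T)^{-1}b$. Hence

$$\lambda'=\lambda\sin^2\omega\,(1+\psi\lambda\cos^2\omega),\qquad \tan\omega'=(1+\lambda')\cot\omega. \tag{13}$$

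While $\pi/6\le\omega\le\pi/3$, we have $1/5\le\lambda'/\lambda\le4/5$. So $|\log\tan\omega|\le1/4+5\lambda_0$, which keeps $\omega$ in that range.

After a frozen step, $g$ and hence $\delta$ are parallel to $b$. An update then has $Qb=0$ and $w=0$, so it gives $E=0$. ∎

*Proof of Theorem 2.3(b):* We work in the plane of the first two coordinates, and leave all matrices equal to the identity on its complement. Start from $G_0=I$ and a small $g_0\neq0$. We arrange that at the start $n$ of each later cycle, $g_n\ne0$ and $G_n$ is the Hessian of the current quadratic.

At the start $n$ of a cycle, choose a new quadratic with the same gradient $g_n$ at $x_n$. In variables in which $G_n=I$, its Hessian is to be $I-\epsilon_n^2bb^T$, where the unit vector $b$ makes the angle $\pi/4$ with $g_n$. Keep this quadratic throughout the cycle.

In variables in which the new Hessian is $I$, Lemma 4.2 applies with $\lambda_0=\epsilon_n^2/(1-\epsilon_n^2)$. If the cycle ends, it does so with $E=0$ and a nonzero gradient, so the construction continues. All the matrices stay within $O(\epsilon_0^2)$ of $I$, and the hypotheses of 4.1 hold. The method applied to the resulting $f$ sees the same gradients, so it generates the same points.

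In the original norm, step $n+i$ of the cycle has $\rho\ge5^{-i}\epsilon_n^2/3$. After $\ell$ steps of the cycle, therefore,

$$a_{n+\ell}\le a_n+2\ell a_n+2\ell^2\le(1+\ell)^2a_n.$$

Hence $a_n\le a_0P(n)^2$ for all $n$. ∎

If every step is an update, there is one cycle, $f$ is a quadratic, and $D_n=O(n^2)$. The same quadratic shows that it matters which secant pair is used.

**4.3 Theorem.** *Let $N\ge2$, and suppose that each update uses the chord from the previous recalculation point, with the corresponding change in gradient. Then on $f=\frac12\|x\|^2$ there are starting values, arbitrarily near $(0,I)$, from which $D_n=O(n^2)$ for every recalculation sequence.*

*Proof:* Work in a plane, and start with $E=\lambda bb^T$ for small $\lambda>0$. Let $\omega_0$ be the angle between $x$ and $b$ at a recalculation point, initially $\pi/4$. With $k=\lambda/(1+\lambda)$, the next $m\ge1$ steps multiply the component of $x$ along $b$ by $k^m$ and annihilate the other component.

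The chord therefore makes an angle $\omega$ with $b$, where $\tan\omega=\tan\omega_0/(1-k^m)$. The first equation of (13) holds, and the new value of $\omega_0$ is $\pi/2-\omega$. So $|\log\tan\omega_0|$ changes by $O(\lambda)$ at each update. As in 4.2, the angles stay in $[\pi/6,\pi/3]$ and $\lambda'/\lambda$ stays in $[1/5,4/5]$. Thus $\log(1/\rho_n)=O(n+1)$, and the result follows. ∎

## 5. Rare updates

When updates are rare and regularly placed, the exponent in Theorem 2.3 can be found exactly.

**5.1 Theorem.** *Suppose that every update is delayed, that the cycle lengths $\ell_j$ are nondecreasing and unbounded, and that $\log\ell_{j+1}=o(S_j)$, where $S_j=\sum_{i\le j}\log\ell_i$. Then every run covered by 2.3(a) satisfies*

$$\log D_n\ge\Big(\frac1N-o(1)\Big)\log P(n).$$

*For every rule for $\phi_n$ there is a run, with $f$, $x_0$ and $G_0$ as described in 2.3(b), for which $\log D_n\sim N^{-1}\log P(n)$.*

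*Proof:* Let $J$ cycles be complete after $n$ steps. The hypotheses give $J=o(S_J)$ and $\log P(n)\sim S_J\sim S_{J+2N}$.

By 3.5, (11) holds with $q=N+2$ and $L=N$. Fix $\nu>0$. We have

$$\log_+(\kappa/q)+\nu(\ell-1)\log(1+1/\kappa)\ge\log(\nu(\ell-1)/q).$$

This follows from Bernoulli's inequality if $\nu(\ell-1)\ge1$, and otherwise the right side is negative. Adding $\nu$ times (12) to (11) gives $(N+\nu)\log a_n\ge S_J-O(J)$, with a constant depending on $\nu$. Since $\nu$ is arbitrary, the lower bound follows.

For the example, take the cycles in groups of $N$. At the start $n$ of a group we will have $g_n\ne0$ and, except at $n=0$ where $G_0=I$, the matrix $G_n$ will be the current Hessian. Put $\sigma=\epsilon_n^2$. Pass to the quadratic with the same gradient at $x_n$ and with Hessian $G_n/(1+\sigma)$. In variables in which this Hessian is $I$, we have $E=\sigma\Pi_Y$, where $\Pi_Y$ is the orthogonal projector on a subspace $Y$, at first the whole space.

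While $g\in Y$, each step multiplies $g$ by $\sigma/(1+\sigma)$. An update has $w=0$, and it replaces $Y$ by $Y'=Y\cap g^\perp$. If $Y'=\{0\}$, the group is finished and $E=0$.

Otherwise the next step, which is frozen, lands on the minimizer of the current quadratic. There we add a linear term, so that the gradient becomes a vector of $Y'$ whose norm is the fourth power of the preceding gradient norm. Since that step is frozen, no update is affected. The cycle then continues with $Y'$ in place of $Y$. The hypotheses of 4.1 hold.

Each of the $N-1$ linear terms multiplies $a$ by 4. Every other step of the group adds at most $3a_n$. So the $m$th group multiplies $a$ by at most $4^NN\ell_{mN}$. By monotonicity, $N\log\ell_{mN}$ is at most the sum of $\log\ell_j$ over the following group. Hence $\log a_n\le S_{J+2N}/N+O(J+1)$. ∎

For recalculation at $n=2,4,8,\dots$ we have $\log P(n)\sim(\log n)^2/(2\log2)$. The worst case is then

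$$D_n=n^{(1+o(1))(\log_2n)/(2N)}.$$

For comparison, Newton's method with the Hessian frozen for $\ell$ steps has order $\ell+1$ per cycle (Shamanskii 1967), which gives a constant times $P(n)$ digits. In this sense $N$ rare secant updates are worth one evaluation of the Hessian.

## 6. Powell's update and its dual

The choice $d=H\delta$ in (3) gives the update of Powell (1970) and the dual formula which Dennis singled out for further study. They lack the invariance used in Section 3, and Theorem 2.3(a) fails for them.

**6.1 Theorem.** *Let $N\ge4$. There is a positive definite quadratic, with starting values arbitrarily near $(x^*,A)$, on which both formulae with $d=H\delta$ give $D_n=O(n^3)$ for every recalculation sequence whose updates are all delayed.*

*Proof:* It is enough to take $N=4$. Let $A=\operatorname{diag}(3,3,1,1)$ and $E=G-A$. By (3) and (4), both formulae replace $E$ by $QEQ+\psi ww^T$. Here $\psi=0$ for Powell's update, and $\psi=O(1)$ for the dual while $E$ is small. By (8), $\|E\|_F$ does not increase, so $E$ stays small.

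For an orthogonal $2\times2$ matrix $U$, put

$$W=\frac1{\sqrt2}\begin{pmatrix}\sqrt3\,I\\U\end{pmatrix},\qquad\text{so that}\quad W^TA^{-1}W=I.$$

We keep $E=WMW^T$ with $M$ small and positive definite, and follow $y=W^TA^{-1}g$. Since $W^TG^{-1}=(I+M)^{-1}W^TA^{-1}$, every step produces the gradient $WM(I+M)^{-1}y$. A frozen step therefore replaces $y$ by $M(I+M)^{-1}y$, and leaves $g=Wy$.

At a delayed update, $\delta$ is parallel to $A^{-1}We$, where $e$ is the unit vector along $(I+M)^{-1}y$. Let $W'$ be formed from $U'=U(I-2ee^T)$, and let $K=I-\frac12ee^T$. Direct multiplication gives

$$QW=W'K,\qquad W'^TA^{-1}W=I-ee^T.$$

So the form of $E$ is preserved, with

$$M'=K\big(M+\tfrac32\psi Mee^TM\big)K,\qquad y'=(I-ee^T)M(I+M)^{-1}y. \tag{14}$$

The least eigenvalue of $M$ falls by at most a factor 8 at an update. Its reciprocal, and the condition number of $M$, are therefore $O(8^n)$ at step $n$.

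Put $\tau(M,y)=|\det(y,My)|/\|y\|^2$, and start with $\tau>0$. If $T$ is positive definite and commutes with $M$, then

$$\tau(M,Ty)\ge\tau(M,y)/\operatorname{cond}(T).$$

By (14), $y'$ is orthogonal to $e$, and

$$\|y'\|\ge\tfrac12\tau(M,e)\|y\|,\qquad \tau(M',y')\ge\tfrac14\tau(M,e).$$

Thus step $n$ divides $\tau$ by at most $O(8^n)$, and $\log(1/\tau)=O(n^2)$ after $n$ steps. Step $n$ then divides $\|y\|$ by at most $e^{O(n^2+1)}$. Since $\|y_n\|=O(\|x_n-x^*\|)$, we obtain $D_n=O(n^3)$. ∎

## 7. Discussion

Suppose that $N\ge4$ and that every second update is omitted. By Corollary 2.4 the four formulae in the middle rows of Dennis's table have R-order greater than one, while by Theorem 6.1 the two in the first row can have R-order one. We have not treated the last row, $d=\gamma$.

The results are local, and the comparisons between sequences are asymptotic and assume exact arithmetic. We have made no computations, and we do not claim that very rare updating pays at ordinary precision. Outside the case covered by Theorem 5.1, we have not tried to find the best exponents in Theorem 2.3.

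## REFERENCES

[1] A. Ansari-Önnestam and A. Forsgren (2024), "Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems", arXiv:2407.03072.

[2] C. G. Broyden (1967), "Quasi-Newton methods and their application to function minimisation", Math. Comp. 21, pp 368-381.

[3] C. G. Broyden, J. E. Dennis and J. J. Moré (1973), "On the local and superlinear convergence of quasi-Newton methods", J. Inst. Math. Appl. 12, pp 223-245.

[4] W. Burmeister (1973), "Die Konvergenzordnung des Fletcher-Powell-Algorithmus", Z. Angew. Math. Mech. 53, pp 693-699.

[5] R. H. Byrd and J. Nocedal (1989), "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM J. Numer. Anal. 26, pp 727-739.

[6] J. E. Dennis (1971), "On some methods based on Broyden's secant approximation to the Hessian", Cornell Computer Science report TR 71-101.

[7] Q. Jin and A. Mokhtari (2023), "Non-asymptotic superlinear convergence of standard quasi-Newton methods", Math. Program. 200, pp 425-473.

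[8] T. G. Kolda, D. P. O'Leary and L. Nazareth (1998), "BFGS with update skipping and varying memory", SIAM J. Optim. 8, pp 1060-1083.

[9] J. Kumada, N. Marumo and A. Takeda (2026), "Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence", arXiv:2612.45875.

[10] M. J. D. Powell (1970), "A new algorithm for unconstrained optimization", in Nonlinear Programming, edited by J. B. Rosen, O. L. Mangasarian and K. Ritter, Academic Press, New York.

[11] M. J. D. Powell (1972), "Quadratic termination properties of minimization algorithms, I and II", J. Inst. Math. Appl. 10, pp 333-357.

[12] M. J. D. Powell (1986), "How bad are the BFGS and DFP methods when the objective function is quadratic?", Math. Program. 34, pp 34-47.

[13] A. Rodomanov and Yu. Nesterov (2021), "New results on superlinear convergence of classical quasi-Newton methods", J. Optim. Theory Appl. 188, pp 744-769.

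[14] V. E. Shamanskii (1967), "A modification of Newton's method", Ukrainian Math. J. 19, pp 118-122.
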